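# Convex Cones and the Orthogonal Sampling of Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values can be estimated from the permutations obtained by sorting the vectors of a random orthonormal basis and their negatives. This orthogonal method outperforms antithetic sampling in experiments, but no result says when it must. We answer this question, starting from the observation that the linear extensions of a partial order form a convex cone. First, we prove that orthogonal directions are negatively correlated on every convex cone. Consequently, for every number of players and every kernel parameter, an orthogonal block minimises the expected squared Mallows discrepancy among randomly rotated antipodal codes of its size. Second, we prove a higher-order form of this negative dependence. If a convex cone in $\mathbb R^m$ depends on $\ell\ge2$ coordinates, then up to $m-\ell+2$ orthogonal lines are no more likely to miss it than independent lines. Third, we consider individual games. The orthogonal method wins for every game with interactions of order at most four, and for every game whose higher-order dividends share a sign, unless both methods are exact. It can lose at order five.

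**Keywords:** Shapley values, orthogonal Monte Carlo, negative dependence, Mallows kernel

## 1. Introduction

The value of Shapley (1953) credits each player of a cooperative game with its average marginal contribution over all orderings of the players. In machine learning the players are features, and each ordering costs many model evaluations, so it pays to choose orderings carefully.

Mitchell et al. (2022) do this through a continuous relaxation. For $d$ players, they rotate a cross-polytope at random in the sphere $\mathbb S^{d-2}$ and sort the coordinates of its $2(d-1)$ vertices. They prove that this *orthogonal spherical code* is unbiased. They also observe that it improves on antithetic sampling, both in Shapley value error and in a discrepancy defined by the Mallows kernel.

We ask which of these improvements are guaranteed. The answer cannot follow from orthogonality alone, because orthogonal directions increase the variance of some functions on the sphere (Rowland et al., 2019). It has to use the geometry of sorting.

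In Section 3, we show that the relevant property is convexity. Any consistent list of statements "$a$ precedes $b$" defines a convex cone, and the Mallows discrepancy is a weighted sum of squared errors over these cones. We prove variance and negative dependence inequalities for arbitrary convex cones, which also apply to the estimation of solid angles.

In Section 4, we turn to a fixed game. Its marginal contributions are signed combinations of cones, and the comparison can go either way. Section 5 finds the limiting discrepancy and compares it with published measurements.

The paper makes three contributions:

- An orthogonal block has the least variance on every convex cone among rotated antipodal rules of its size. For $d\ge4$ it is the only such rule minimising the expected squared Mallows discrepancy (Theorems 2 and 3).
- The columns of a random orthogonal matrix satisfy a negative dependence inequality on convex cones. This gives a Chernoff bound for Shapley estimates (Theorem 4 and Corollary 5).
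- Four is the largest interaction order at which orthogonal sampling always improves on antithetic sampling. When the dividends share a sign, it improves at every order (Theorems 8 and 9).

## 2. Background and Related Work

This section fixes notation, defines the estimators and reviews the closest earlier results.

### 2.1 Notation

Throughout, $d\ge3$ and $m=d-1$. Let $V\subset\mathbb R^d$ be the $m$-dimensional space of vectors with coordinate sum zero, and let $\mu$ be the uniform probability measure on its unit sphere.

A vector $x$ with distinct coordinates orders the players, with $a$ before $b$ when $x_a<x_b$. The vector $-x$ gives the reverse ordering, and $\mu$ gives a uniform ordering. We identify functions on the symmetric group $\mathfrak S_d$ with the corresponding functions of $x$, ignoring ties. The even part of $g$ is
$$\bar g(x)=\tfrac12\big(g(x)+g(-x)\big).$$

Convex cones are taken to be open and nonempty, so a convex cone $C\ne V$ is disjoint from $-C$. An *order cone* is one defined by inequalities of the form $x_a<x_b$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

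### 2.2 Shapley Values

Every game has a unique expansion $v(S)=\sum_{U\subseteq S}\Delta_U$ in terms of its *dividends* $\Delta_U$. Its *order* is the largest $|U|$ with $\Delta_U\ne0$. Fix a player $i$, and for $T\not\ni i$ define
$$C_T=\{x:\ x_j<x_i\text{ for all }j\in T\},\qquad \mu(C_T)=\frac1{|T|+1}.$$
The marginal contribution of $i$ and its Shapley value are
$$g_i=\sum_{T\not\ni i}\Delta_{T\cup\{i\}}\mathbf 1_{C_T},\qquad \mathrm{Sh}_i(v)=\int g_i\,d\mu. \tag{1}$$

### 2.3 Antithetic and Orthogonal Sampling

A *rotated rule with $k$ pairs* consists of unit vectors $u_1,\dots,u_k\in V$ and weights $w_a\ge0$ summing to one, all possibly random. With an independent Haar orthogonal map $O$ of $V$, it returns
$$\hat\mu(g)=\sum_{a=1}^k w_a\,\bar g(Ou_a).$$
It uses $2k$ permutations and is unbiased, even conditionally on the vectors and weights.

The *antithetic rule* takes equal weights and independent uniform vectors. It was studied for permutation kernels by Lomeli et al. (2019), and it is exact for games of order two (Mayer and Wüthrich, 2025).

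The *orthogonal rule* takes equal weights and orthonormal vectors, so $k\le m$. A *full block* has $k=m$ and is Algorithm 3 of Mitchell et al. (2022). Larger samples are built from independent blocks.

### 2.4 Mallows Discrepancy

Let $n_{\rm dis}(\sigma,\sigma')$ count the pairs of players that $\sigma$ and $\sigma'$ order differently. For $\lambda>0$, the Mallows kernel of Jiao and Vert (2015), normalised as in Mitchell et al. (2022), is
$$K(\sigma,\sigma')=\exp\Big(-\lambda\,n_{\rm dis}(\sigma,\sigma')\big/\tbinom d2\Big).$$
If $\delta$ is the weighted empirical distribution of a sample minus the uniform distribution, the discrepancy $D$ of the sample is given by
$$D^2=\sum_{\sigma,\sigma'}\delta(\sigma)\,\delta(\sigma')\,K(\sigma,\sigma').$$

### 2.5 Orthogonal Monte Carlo

Ji et al. (2012) and Choromanski et al. (2017) show that orthogonal directions reduce the variance of estimates of the angle between two vectors. In our terms, this concerns cones bounded by two hyperplanes. Lin et al. (2020) prove negative dependence for monotone functions of a single absolute projection. For arbitrary sets, the Brascamp–Lieb inequality of Barthe et al. (2011) shows that a random basis avoids a set of measure $q$ with probability at most $(1-q)^{m/2}$.

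Cohn and Kumar (2007) and Rowland et al. (2018) identify optimal configurations and couplings for potentials assumed to be completely monotone or convex in squared Euclidean distance. For permutations the potential is an average over rotations, and its shape must first be established.

The action of orthogonal sampling on spherical harmonics is known (Goldstein et al., 2017; Petrovic et al., 2026). It expresses the change in variance as an alternating series. We use this series in Section 4, where the task is to determine its sign.

## 3. Convex Cones

The results of this section, apart from their applications to permutations, hold in any Euclidean space $V$ of dimension $m\ge2$.

### 3.1 Variance

Let $C\ne V$ be a convex cone, and let $f=\frac12\mathbf 1_{C\cup-C}$ be the even part of its indicator. If the lines through $u$ and $u'$ meet at angle $\alpha\in[0,\pi/2]$, write
$$\gamma(\alpha)=\mathrm{Cov}\big(f(Ou),f(Ou')\big).$$
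The next lemma is a spherical counterpart of the chord-length formula for the covariogram of a convex body (Matheron, 1975).

**Lemma 1.** *Let $E$ be a uniformly random two-dimensional subspace of $V$, and let $\theta\in[0,\pi]$ be the opening angle of $C\cap E$. Then*
$$\gamma(\alpha)=\gamma(0)-\frac1{4\pi}\,\mathbb E\min\{\alpha,\ \theta,\ \pi-\theta\}. \tag{2}$$

*Proof.* Generate the two lines by choosing $E$, choosing a uniform line in $E$, and turning it through $\alpha$ within $E$. The lines of $E$ form a circle of length $\pi$. By convexity, those that meet $C$ form a single arc of length $\theta$.

The symmetric difference of this arc and its translate by $\alpha$ has length $2\min\{\alpha,\theta,\pi-\theta\}$. So, given $E$, exactly one of the two lines meets $C$ with probability $\frac2\pi\min\{\alpha,\theta,\pi-\theta\}$. On that event the two values of $f$ differ by $1/2$, and otherwise they agree. The result follows from $\gamma(0)-\gamma(\alpha)=\frac12\mathbb E(f(Ou)-f(Ou'))^2$. ∎

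**Theorem 2.** *Let $2\le k\le m$ and let $C$ be a convex cone. Among rotated rules with $k$ pairs, the orthogonal rule minimises $\mathrm{Var}\,\hat\mu(\mathbf 1_C)$. If $0<\mu(C)<1/2$, its variance is strictly smaller than that of the antithetic rule.*

*Proof.* The case $C=V$ is trivial. Otherwise $\gamma$ is continuous and nonincreasing by Lemma 1. Condition on the vectors and weights, and let $\alpha_{ab}$ be the angles between the lines. The variance is
$$\sum_{a,b}w_aw_b\,\gamma(\alpha_{ab})\ \ge\ \gamma(\tfrac\pi2)+\big(\gamma(0)-\gamma(\tfrac\pi2)\big)\sum_aw_a^2\ \ge\ \gamma(\tfrac\pi2)+\frac{\gamma(0)-\gamma(\frac\pi2)}{k}. \tag{3}$$
The orthogonal rule gives equality in both steps.

The angle $\alpha$ between two independent lines has positive density on $(0,\pi/2)$, and independence gives $\mathbb E\gamma(\alpha)=0$. If $0<\mu(C)<1/2$, then $\gamma(0)=\mu(C)(\frac12-\mu(C))>0$. Hence $\gamma(\pi/2)<0$, and the right side of (3) is below the antithetic variance $\gamma(0)/k$. ∎

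### 3.2 The Mallows Kernel

The same rule is optimal for every cone, so it is optimal for every nonnegative combination of their squared errors. The Mallows discrepancy is such a combination.

**Theorem 3.** *Let $\lambda>0$ and $2\le k\le d-1$. The orthogonal rule minimises $\mathbb ED^2$ among rotated rules with $k$ pairs, and it is strictly better than the antithetic rule. For $d\ge4$, every minimiser almost surely has equal weights and orthonormal vectors.*

*Proof.* Form a random graph on the players, including each edge independently with probability $1-e^{-\lambda/\binom d2}$. Then $K(\sigma,\sigma')$ is the probability that $\sigma$ and $\sigma'$ orient every edge in the same way. The vectors inducing a given acyclic orientation form an order cone. Therefore
$$K(\sigma,\sigma')=\sum_C\omega_C\,\mathbf 1_C(\sigma)\mathbf 1_C(\sigma'),\qquad \mathbb ED^2=\sum_C\omega_C\,\mathrm{Var}\,\hat\mu(\mathbf 1_C), \tag{4}$$
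where $C$ runs over the order cones and every $\omega_C$ is positive. Theorem 2 applies to each term, and it is strict for $C_0=\{x_1<x_2<x_3\}$.

Now let $d\ge4$. The cone $C_0$ is the product of a nonzero subspace and a planar sector whose unit edge vectors $a,b$ satisfy $a\cdot b=1/2$. Choose $e$ in that subspace with $|e|^2=1/2$. The plane spanned by $a+e$ and $b-e$ meets $C_0$ in a right angle, and the angle varies continuously near this plane.

Thus $\pi/2$ lies in the support of $\theta$, and (2) is strictly decreasing on $[0,\pi/2]$ for $C_0$. Equality in (3) then forces equal weights and right angles. ∎

The argument also applies to decision trees explained against one background instance. A reachable leaf contributes a multiple of a game $\mathbf 1[A\subseteq S,\ S\cap A'=\emptyset]$. Each marginal contribution of this game is zero or, up to sign, the indicator of an order cone. So if the leaf values of a fixed ensemble are uncorrelated with mean zero, the orthogonal rule minimises the expected squared error of every Shapley value among rotated rules of its size.

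### 3.3 Negative Dependence

Lemma 1 concerns two lines at a time, and slicing by planes does not extend it to more. The following theorem does so by a different argument.

**Theorem 4.** *Let $C\ne V$ be a convex cone, and suppose that membership in $C$ depends only on the orthogonal projection onto an $\ell$-dimensional subspace, where $2\le\ell\le m$. Let $x_1,\dots,x_m$ be a Haar orthonormal basis of $V$. For $1\le k\le m-\ell+2$,*
$$\Pr\big(x_a\notin C\cup-C\ \text{ for }a=1,\dots,k\big)\ \le\ \big(1-2\mu(C)\big)^k.$$

The right side is the exact probability for independent lines. A partial order on $r\ge3$ of the players allows $\ell=r-1$, so the theorem covers all but $r-3$ pairs of a full block. For $\ell=o(m)$, it asymptotically doubles the exponent in the Brascamp–Lieb bound of Section 2.5.

The proof is in Appendix A. It shows that the probability cannot decrease when the ambient dimension is raised by two. The change is a sum over cycles of boundary points of $C$, and convexity gives every cycle the same sign.

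**Corollary 5.** *Let $v$ have nonnegative dividends and order at most $r$, where $3\le r\le d$, and let $\mathrm{Sh}_i(v)>0$. The estimate from $B$ independent full blocks satisfies, for $\varepsilon>0$,*
$$\Pr\big(\hat\mu(g_i)\le(1-\varepsilon)\,\mathrm{Sh}_i(v)\big)\le\exp\Big(-\frac{\varepsilon^2B\,(d+2-r)}{r}\Big).$$

*Proof.* Put $k=d+2-r$. For $2\le|T|\le r-1$, let $Z$ be the fraction of the sampled lines that meet $C_T$. Its mean is $q=2\mu(C_T)\ge2/r$.

The variable $Z$ is the average of the corresponding fractions over all choices of $k$ lines from each block. By Jensen's inequality and exchangeability, we may bound $\mathbb Ee^{-\tau Z}$ using one such choice. For $\tau\ge0$, each chosen line contributes the factor
$$e^{-\tau/(Bk)}+\big(1-e^{-\tau/(Bk)}\big)\mathbf 1[\text{the line misses }C_T].$$
Expanding the product and applying Theorem 4 to each term gives
$$\mathbb Ee^{-\tau Z}\le\big(1-q+qe^{-\tau/(Bk)}\big)^{Bk}\le\exp\Big(-\tau q+\frac{\tau^2q}{2Bk}\Big).$$

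Hence $Y_T=\hat\mu(\mathbf 1_{C_T})/\mu(C_T)$ satisfies $\mathbb Ee^{-\tau(Y_T-1)}\le e^{\tau^2r/(4Bk)}$. This also holds for $|T|\le1$, where $Y_T=1$. By (1), $\hat\mu(g_i)/\mathrm{Sh}_i(v)$ is a convex combination of the $Y_T$, so it satisfies the same bound. Apply Markov's inequality with $\tau=2Bk\varepsilon/r$. ∎

## 4. Individual Games

For a fixed game, covariances between different cones enter the variance, and Theorem 2 does not control them.

Let $f=\bar g_i$. If $f$ is constant, every rotated rule is exact, so assume that it is not. Let $R$ be the variance of a full orthogonal block divided by that of $m$ antithetic pairs. By exchangeability, the corresponding ratio for $k$ pairs is $1+\frac{k-1}{m-1}(R-1)$. The sign of $R-1$ therefore decides the comparison for all $2\le k\le m$.

### 4.1 Spherical Harmonics

Write $f^{(l)}$ for the spherical harmonic component of degree $l$, and $P_l$ for the Gegenbauer polynomial of the sphere, normalised by $P_l(1)=1$. Norms and inner products are in $L^2(\mu)$. The Funk–Hecke formula gives, for any bounded $h$,
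$$\mathbb E\,h(Ou)h(Ou')=\sum_{l\ge0}P_l(u\cdot u')\,\|h^{(l)}\|^2,\qquad P_{2l}(0)=(-1)^l\prod_{j=1}^l\frac{2j-1}{m+2j-3}. \tag{5}$$
The following lemma restates the known variance formula (Petrovic et al., 2026) in the form we need.

**Lemma 6.** *Let $\eta_l=\|f^{(l)}\|^2/\mathrm{Var}f$. Then $R=\sum_{l\ge1}\kappa_{2l}\eta_{2l}$, where*
$$\kappa_2=0,\qquad \kappa_4=1+\frac3d,\qquad |\kappa_{2l}-1|\le\frac{15}{d(d+2)}\quad(l\ge3).$$
*In particular, $R\le(1+3/d)(1-\eta_2)$ and $R=1-\eta_2+O(1/d)$. Moreover, $R<1$ whenever*
$$\eta_2>\frac{3}{m+4}. \tag{6}$$

*Proof.* Equation (5) gives $\kappa_{2l}=1+(m-1)P_{2l}(0)$, and $|P_{2l}(0)|$ is nonincreasing in $l$. The remaining claims follow from $\sum_{l\ge1}\eta_{2l}=1$ and $15/(d+2)\le3$. ∎

To verify (6), we compute both quadratic forms on the functions $f_T=\frac12\mathbf 1_{C_T\cup-C_T}$.

**Lemma 7.** *Let $T,T'\not\ni i$ have sizes $t,t'\ge2$. Put $s=|T\cap T'|$ and $u=|T\cup T'|$. Then*
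$$\mathrm{Cov}(f_T,f_{T'})=\frac{1+\mathbf 1[s=0]\binom ut^{-1}}{2(u+1)}-\frac1{(t+1)(t'+1)}, \tag{7}$$
$$\big\langle f_T^{(2)},f_{T'}^{(2)}\big\rangle=\frac{m+2}{2m}\,c_tc_{t'}\,J, \tag{8}$$
*where*
$$c_t=\binom t2\int_{\mathbb R}\Phi^{t-2}\varphi^3,\qquad J=1+\frac{3s}{tt'}+\frac{4s(s-1)}{t(t-1)\,t'(t'-1)}.$$

*Proof.* The cone $C_T\cap C_{T'}$ has measure $1/(u+1)$. The set $C_T\cap-C_{T'}$ is empty unless $s=0$, when it has measure $t!\,t'!/(u+1)!$. This proves (7).

For (8), let $\xi$ be standard normal in $\mathbb R^d$ and put $M=\mathbb E[f_T(\xi)(\xi\xi^\top-I)]$. The function $f_T$ is invariant under scaling, adding a constant to all coordinates, and permuting $T$. So $M$ has trace zero, has zero row sums, and is invariant under permutations of $T$. It vanishes outside the rows and columns in $T\cup\{i\}$.

Two integrations by parts give $M_{ii}=\int\Phi^t\varphi''=c_t$. The constraints then determine the other entries:
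$$M_{jj}=M_{ij}=-\frac{c_t}{t},\qquad M_{jj'}=\frac{2c_t}{t(t-1)}\qquad(j\ne j'\in T).$$
If $M'$ is the matrix for $T'$, it follows that $\mathrm{tr}(MM')=c_tc_{t'}J$.

The harmonics of degree two are the functions $x^\top Ax$ with $A$ symmetric and traceless on $V$. They satisfy
$$\langle f_T,\,x^\top Ax\rangle=\frac{\mathrm{tr}(MA)}m,\qquad \langle x^\top Mx,\,x^\top Ax\rangle=\frac{2\,\mathrm{tr}(MA)}{m(m+2)}.$$
Hence $f_T^{(2)}=\frac{m+2}2x^\top Mx$, and (8) follows. ∎

### 4.2 Games Where Orthogonal Sampling Wins

**Theorem 8.** *Let $d\ge3$ and suppose that $\bar g_i$ is not constant. Then $R<1$ in each of the following cases.*

*(a) The game has order at most four.*

*(b) The dividends $\Delta_U$ with $i\in U$ and $|U|\ge3$ are all nonnegative or all nonpositive.*

*As $d\to\infty$, the infimum and supremum of $R$ over the games in (a) tend to*
$$1-\frac{15}{2\pi^2}\approx0.240\qquad\text{and}\qquad1-\frac5{2\pi^2}\approx0.747.$$

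*Proof.* Terms of (1) with $|T|\le1$ have constant even parts and can be ignored.

(a) For $T=\{j,j',j''\}$, checking cases gives
$$f_T=\tfrac12\big(f_{\{j,j'\}}+f_{\{j,j''\}}+f_{\{j',j''\}}\big)-\tfrac14.$$
So, up to a constant, $f=\sum_{j<j'}a_{jj'}f_{\{j,j'\}}$, with indices different from $i$. Every such array arises from a game of order three. Extend the array symmetrically and put
$$A_0=\sum_{j<j'}a_{jj'}^2,\qquad A_1=\sum_j\Big(\sum_{j'\ne j}a_{jj'}\Big)^2,\qquad A_2=\Big(\sum_{j<j'}a_{jj'}\Big)^2.$$

For $t=t'=2$ and $s=2,1,0$, the covariance (7) equals $\frac1{18},\frac1{72},\frac1{180}$, and $J$ equals $\frac92,\frac74,1$. Also $c_2^2=1/(12\pi^2)$. Therefore
$$\mathrm{Var}f=\frac{A_0}{30}+\frac{A_1}{120}+\frac{A_2}{180},\qquad \|f^{(2)}\|^2=\frac{m+2}{24\pi^2m}\Big(2A_0+\frac34A_1+A_2\Big). \tag{9}$$
Comparing coefficients gives
$$\frac{m+2}m\cdot\frac5{2\pi^2}\ \le\ \eta_2\ \le\ \frac{m+2}m\cdot\frac{15}{2\pi^2}. \tag{10}$$

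The lower bound implies (6) when $(m+2)(m+4)/m>6\pi^2/5=11.84\ldots$, which holds for every $m\ge2$ except $m=3$. For $m=3$ we have $A_1=A_0+A_2$, and (9) gives $\eta_2\ge55/(12\pi^2)>3/7$. Thus (6) always holds.

For $m\ge4$, alternating signs on a four-cycle give $A_1=A_2=0$ and attain the lower bound in (10). Constant arrays have $A_0,A_1=o(A_2)$ and approach the upper bound. Lemma 6 now gives the two limits.

(b) Up to sign and an additive constant, $f$ is a nonzero, nonnegative combination of the $f_T$ with $|T|\ge2$. So (6) follows if, for every pair $T,T'$,
$$\big\langle f_T^{(2)},f_{T'}^{(2)}\big\rangle>\frac3{m+4}\,\mathrm{Cov}(f_T,f_{T'}). \tag{11}$$
For $u=2$, this reads $(m+2)(m+4)/m>8\pi^2/9$, which is true because the left side is at least $35/3$. Assume that $u\ge3$.

We first bound the covariance. Equation (7) can be written as
$$2(u+1)(t+1)(t'+1)\,\mathrm{Cov}(f_T,f_{T'})=(t-1)(t'-1)+e,$$
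where $e=2(s-1)+\mathbf 1[s=0]\,(t+1)(t'+1)\big/\binom ut$. We claim that
$$e\le(t-1)(t'-1)(J-1)=\frac{3s(t-1)(t'-1)+4s(s-1)}{tt'}.$$

- If $s=0$, then $u\ge4$ and $(t+1)(t'+1)\le(u+2)^2/4\le u(u-1)\le2\binom ut$, so $e\le0$.
- If $s=1$, then $e=0$.
- If $s=2$, the claim is equivalent to $(2t-3)(2t'-3)+5\ge0$.
- If $s\ge3$, then $t,t'\ge s$, so the right side is at least $3(s-1)^2/s\ge2(s-1)$.

Consequently,
$$\mathrm{Cov}(f_T,f_{T'})\le\frac{(t-1)(t'-1)}{(t+1)(t'+1)}\cdot\frac{J}{2(u+1)}. \tag{12}$$

Next we bound $c_t$ from below. Comparing the Gaussian measures of a square and its inscribed disc gives $(2\Phi(y)-1)^2\ge1-e^{-y^2/2}$. Equivalently, $\varphi^2\ge\frac8\pi\Phi^2(1-\Phi)^2$. A beta integral then yields
$$c_t\ge\frac{t-1}{t+1}\,h_t,\qquad h_t=\frac{8t}{\pi(t+2)(t+3)}.$$
The sequence $h_2,h_3,\dots$ is nonincreasing, so $h_th_{t'}\ge h_u^2$.

By (8) and (12), it suffices to show that $(u+1)h_u^2\,(m+2)(m+4)/m>3$. The left side increases with $m$ for $m\ge u\ge3$, so it is at least
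$$\frac{64}{\pi^2}\cdot\frac u{u+2}\cdot\frac{(u+1)(u+4)}{(u+3)^2}.$$
Both fractions in $u$ are increasing, and the value at $u=3$ is $448/(15\pi^2)>3$. This proves (11). ∎

Passing to the dual game reverses each ordering and leaves $\bar g_i$ unchanged. Part (b) therefore also covers weighted coverage games, whose duals have nonnegative dividends.

### 4.3 A Game Where It Loses

Write $z_j=\mathbf 1[j\in S]$, and consider the game of order five
$$v(S)=z_9\,(z_1-z_2)(z_3-z_4)(z_5-z_6)(z_7-z_8).$$

**Theorem 9.** *For this game, player $i=9$ and every $d\ge55$,*
$$R>1+\frac{15\,(d-55)}{62\,d\,(d+2)}\ \ge\ 1.$$

*Proof.* The marginal contribution is already even:
$$f(x)=\prod_{j=1}^4\big(\mathbf 1[x_{2j-1}<x_9]-\mathbf 1[x_{2j}<x_9]\big).$$
It changes sign under each of the four transpositions $(2j-1,\,2j)$, and so does each of its harmonic components. Every component is therefore divisible by $\psi(x)=\prod_{j=1}^4(x_{2j}-x_{2j-1})$. In particular, $f^{(0)}=f^{(2)}=0$.

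The polynomial $\psi$ is a product of four orthogonal linear forms, so it is harmonic. Let $\xi$ be standard normal. Conditioning on $\xi_9$ gives
$$\mathrm{Var}f=\int_0^1\big(2y(1-y)\big)^4dy=\frac8{315},\qquad \mathbb Ef(\xi)\psi(\xi)=\mathbb E\big(2\varphi(\xi_9)\big)^4=\frac4{\pi^2\sqrt5}.$$
Only $f^{(4)}$, as a function of direction, contributes to the second expectation. Since $\mathbb E\psi(\xi)^2=16$, the Cauchy–Schwarz inequality gives $\|f^{(4)}\|^2\ge1/(5\pi^4)$. Hence $\eta_4\ge63/(8\pi^4)>5/62$. By Lemma 6,
$$R-1\ge\frac{3\eta_4}d-\frac{15(1-\eta_4)}{d(d+2)}=\frac{3\big((d+7)\eta_4-5\big)}{d(d+2)},$$
which gives the claim. ∎

Lemma 6 gives $R\le1+3/d$ for every game, so the largest possible relative loss has order exactly $1/d$.

## 5. Evaluation

Theorem 3 gives the direction of the improvement in discrepancy. We now find its size in high dimensions.

**Proposition 10.** *Fix $\lambda>0$, let the number of permutations $n$ be a multiple of $2(d-1)$, and let $d\to\infty$. Then*
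$$n\,\mathbb ED^2\to\begin{cases}2e^{-\lambda/2}\big(\cosh\frac\lambda2-1\big)&\text{for antithetic sampling,}\\[2pt]2e^{-\lambda/2}\big(\cosh\frac\lambda2-1-\frac{\lambda^2}{2\pi^2}\big)&\text{for independent full blocks.}\end{cases}$$

*Proof.* Put $b_l=\sum_C\omega_C\|\mathbf 1_C^{(l)}\|^2\ge0$. By (4) and (5),
$$\mathbb EK(Ou,Ou')=\sum_{l\ge0}b_lP_l(t),\qquad t=u\cdot u'.$$
Taking $t=\pm1$ gives $\sum_lb_l=1$ and $\sum_lb_{2l}=(1+e^{-\lambda})/2$. The two quantities in the proposition are $2\sum_{l\ge1}b_{2l}$ and $2\sum_{l\ge1}\kappa_{2l}b_{2l}$. By Lemma 6, it remains to find the limits of $b_0$ and $b_2$.

Fix $|t|<1$. Each pair of players is discordant with probability $\arccos(t)/\pi$. Disjoint pairs are asymptotically independent, because any four coordinates of $\sqrt d\,(Ou,Ou')$ converge to independent bivariate normal vectors. The fraction of discordant pairs therefore converges in probability, and
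$$\sum_lb_lP_l(t)\to e^{-\lambda/2}\exp\big(\lambda\arcsin(t)/\pi\big).$$

Laplace's formula states that $P_l(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^l$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{m-1}$. It gives $\sup_l|P_l(t)-t^l|\to0$. By the continuity theorem for generating functions, $b_0\to e^{-\lambda/2}$ and $b_2\to e^{-\lambda/2}\lambda^2/(2\pi^2)$. ∎

At $\lambda=4$ the two limits are $0.748$ and $0.528$. Table 1 compares the resulting values of $(\mathbb ED^2)^{1/2}$ with the mean discrepancies in Table 4 of Mitchell et al. (2022), using every setting that contains a full block. We ran no new experiments. The comparison is approximate, since their dimensions are finite and their samples end with a partial block.

| $d$ | $n$ | Antithetic, limit | Antithetic, reported | Orthogonal, limit | Orthogonal, reported |
|---|---|---|---|---|---|
| 10 | 100 | 0.086 | 0.084 | 0.073 | 0.070 |
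| 10 | 1000 | 0.027 | 0.027 | 0.023 | 0.022 |
| 50 | 100 | 0.086 | 0.086 | 0.073 | 0.072 |
| 50 | 1000 | 0.027 | 0.027 | 0.023 | 0.023 |
| 200 | 1000 | 0.027 | 0.027 | 0.023 | 0.023 |

Table 1: Limiting and reported Mallows discrepancies for $\lambda=4$.

## 6. Conclusion

Orthogonal sampling of permutations benefits from the convexity of the sets defined by precedence constraints. This makes an orthogonal block the best rotated antipodal rule of its size for the Mallows discrepancy. For individual games, it improves on antithetic sampling up to interaction order four, and at every order when the higher-order dividends share a sign. The order four cannot be raised.

Our optimality results concern rotated rules with nonnegative weights, so they do not compare orthogonal sampling with kernel herding or Bayesian quadrature. Theorem 4 leaves out $\ell-2$ lines of a full block and controls only the lower tail. We do not know whether it holds for all $k\le m$, or whether the probability that all $k$ lines meet a general convex cone is at most $(2\mu(C))^k$.

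## Appendix A. Proof of Theorem 4

Regard $C$ as a cone in $\mathbb R^\ell$, and let $\Omega=\mathbb R^\ell\setminus(C\cup-C)$. The theorem is immediate if $k=1$ or if $\Omega$ is null, so we exclude these cases.

For $z\ge\max(k,\ell)$, let $Y$ be a uniformly random $\ell\times z$ matrix with orthonormal rows, and let $y_1,\dots,y_z$ be its columns. For positive definite $W$, define
$$\pi_{k,z}(W)=\Pr\big(W^{1/2}y_a\in\Omega\text{ for }a=1,\dots,k\big).$$
Each $y_a$ has a uniform direction and $\partial\Omega$ is a null cone, so $\pi_{k,z}$ is continuous. The probability in the theorem is $\pi_{k,m}(I)$.

We can take $Y=(XX^\top)^{-1/2}X$ with $X$ standard Gaussian. Since $XX^\top/z\to I$, it follows that $\pi_{k,z}(I)\to(1-2\mu(C))^k$ as $z\to\infty$. It is therefore enough to prove
$$\pi_{k,z}(I)\le\pi_{k,z+2}(I)\qquad\text{for }k\ge2,\ z\ge k+\ell-2. \tag{13}$$

We obtain (13) from an identity between measures, which we verify by Laplace transforms. Step 2 is a form of the classical Capelli identity, and Step 3 uses Newton's identities.

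**Step 1: three families of measures.** Divide Lebesgue measure $dx$ on $\mathbb R^\ell$, and surface measure $dS$ on $\partial C$, by $(2\pi)^{\ell/2}$. For a measure $\mathsf m$ on positive semidefinite $\ell\times\ell$ matrices, define its transform as
$$\Theta\mapsto\int e^{-\mathrm{tr}(\Theta W)/2}\,d\mathsf m(W),\qquad\Theta\text{ positive definite}.$$
All transforms below are finite. They determine their measures and turn convolutions into products.

Let $\mathsf a$ and $\mathsf b$ be the images of $dx$ and $\mathbf 1_\Omega\,dx$ under $x\mapsto xx^\top$. Denote their transforms by $a=(\det\Theta)^{-1/2}$ and $b>0$.

Let $\nu(x)$ be the inner unit normal of $C$, defined almost everywhere on $\partial C$. For $s\ge1$, let $\mathsf w_s$ be the image under $(x_1,\dots,x_s)\mapsto\sum_hx_hx_h^\top$ of
$$2^s\prod_{h=1}^s\big(x_h\cdot\nu(x_{h+1})\big)\,dS(x_1)\cdots dS(x_s),\qquad x_{s+1}=x_1.$$
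Because $C$ is a convex cone, $x\cdot\nu(x')\ge0$ for all $x,x'\in\partial C$. Hence **every $\mathsf w_s$ is a nonnegative measure**. Its transform is $\mathrm{tr}\,H^s$, where
$$H=2\int_{\partial C}\nu(x)\,x^\top e^{-x^\top\Theta x/2}\,dS(x).$$
Also $\mathrm{tr}\,H=0$, since $x\cdot\nu(x)=0$.

Put $N=H/b$. Applying the divergence theorem on $C$ and on $-C$, and subtracting from the integral over $\mathbb R^\ell$, gives
$$\Theta\int_\Omega xx^\top e^{-x^\top\Theta x/2}\,dx=bI-H=b\,(I-N). \tag{14}$$

**Step 2: multiplication by the determinant.** Fix $j\ge\ell-2$, and write $(z)_s=z(z-1)\cdots(z-s+1)$. Define nonnegative measures
$$\mathsf G_k=\mathsf b^{*k}*\mathsf a^{*(j+2)}\quad(k\ge0),\qquad \mathsf F_k=\frac{\det W}{(k+j)_\ell}\cdot\big(\mathsf b^{*k}*\mathsf a^{*j}\big)\quad(k\ge2),$$
and set $\mathsf F_0=\mathsf G_0$ and $\mathsf F_1=\mathsf G_1$. The condition on $j$ ensures that $k+j\ge\ell$ for $k\ge2$.

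Let $e_s(N)$ be the $s$th elementary symmetric function of the eigenvalues of $N$, with $e_s=0$ for $s>\ell$. We claim that $\mathsf F_k$ has transform $b^ka^{j+2}u_k$, where
$$u_k=\sum_{s=0}^k(-1)^s\frac{(k)_s}{(k+j)_s}\,e_s(N). \tag{15}$$
For $k\le1$ this holds because $e_1(N)=0$.

For $k\ge2$, put $z=k+j$. Take independent vectors $x_1,\dots,x_z$ with densities proportional to $e^{-x^\top\Theta x/2}$, restricting the first $k$ to $\Omega$. The transform of $\mathsf F_k$ is
$$\frac{b^ka^j}{(z)_\ell}\ \mathbb E\det\Big(\sum_{h=1}^zx_hx_h^\top\Big).$$
By (14), $\Sigma_h=\mathbb Ex_hx_h^\top$ equals $\Theta^{-1}(I-N)$ for $h\le k$, and $\Theta^{-1}$ otherwise.

By the Cauchy–Binet formula, $\det(\sum_ht_hx_hx_h^\top)$ contains only square-free monomials in $t_1,\dots,t_z$. For any matrices $A_h$, the coefficient of a square-free monomial in $\det(\sum_ht_hA_h)$ is linear in each matrix involved. By independence, the expected determinant is therefore the sum of the square-free coefficients of
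$$\det\Big(\sum_ht_h\Sigma_h\Big)=a^2\sum_{s=0}^\ell(-1)^se_s(N)\Big(\sum_{h\le k}t_h\Big)^s\Big(\sum_{h\le z}t_h\Big)^{\ell-s}.$$
In the product of the last two factors, these coefficients sum to $(k)_s(z-s)_{\ell-s}=(k)_s(z)_\ell/(z)_s$. This proves (15).

The same calculation with no restricted vectors gives
$$\det W\cdot\mathsf a^{*z}=(z)_\ell\,\mathsf a^{*(z+2)}\qquad(z\ge\ell). \tag{16}$$

**Step 3: a recursion with nonnegative terms.** Put $\beta_k=\binom{k+j}j$. Since $\beta_k(k)_s/(k+j)_s=\beta_{k-s}$, equation (15) says that
$$\sum_{k\ge0}\beta_ku_kt^k=\frac{\det(I-tN)}{(1-t)^{j+1}}.$$
Taking the logarithmic derivative gives
$$k\beta_ku_k=\sum_{s=1}^k\big(j+1-\mathrm{tr}\,N^s\big)\,\beta_{k-s}u_{k-s}.$$
Multiply by $b^ka^{j+2}$ and invert the transforms. We obtain
$$k\beta_k\,\mathsf F_k+\sum_{s=1}^k\beta_{k-s}\,\mathsf w_s*\mathsf F_{k-s}=(j+1)\sum_{s=1}^k\beta_{k-s}\,\mathsf b^{*s}*\mathsf F_{k-s}. \tag{17}$$

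We now show by induction that $\mathsf F_k\le\mathsf G_k$ as measures. This is an equality for $k\le1$. For $k\ge2$, discard the nonnegative sum on the left of (17). On the right, the induction hypothesis gives $\mathsf b^{*s}*\mathsf F_{k-s}\le\mathsf G_k$. Hence
$$k\beta_k\,\mathsf F_k\le(j+1)\sum_{s=1}^k\beta_{k-s}\,\mathsf G_k=k\beta_k\,\mathsf G_k.$$

**Step 4: return to orthonormal frames.** Let $k\ge2$ and $z=k+j$. Lebesgue measure on $\ell\times z$ matrices $X$ is invariant under orthogonal multiplication on the right. Given $XX^\top=W$, the matrix $X$ is therefore distributed as $W^{1/2}Y$, and
$$\mathsf b^{*k}*\mathsf a^{*j}=\pi_{k,z}(W)\,\mathsf a^{*z}.$$
Using (16), and the same observation with $z+2$ columns, we find
$$\mathsf F_k=\pi_{k,z}(W)\,\mathsf a^{*(z+2)},\qquad \mathsf G_k=\pi_{k,z+2}(W)\,\mathsf a^{*(z+2)}.$$

By Step 3, $\pi_{k,z}\le\pi_{k,z+2}$ almost everywhere with respect to $\mathsf a^{*(z+2)}$. This measure gives positive mass to every nonempty open set of positive definite matrices. Both functions are continuous, so the inequality holds at $W=I$. Since $j\ge\ell-2$ was arbitrary, this proves (13) and the theorem. ∎
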